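\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\rm T}}
\begin{document}

\title{Majority Vote without Transmitter CSI: Energy Detection Is Optimal up to Polylogarithmic Factors in Static Rayleigh Channels with a Fixed Number of Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the cost of over-the-air majority vote when $K$ edge devices have no channel state information (CSI). The channel has a fixed number of Rayleigh paths and a fixed delay window. It stays constant during a round, and there is no feedback within the round. For $K\ge256$, $\varepsilon\le1/4$, and a signal-to-noise ratio of at least $0$~dB, resolving $q$ majority votes of relative margin $\varepsilon$ takes $\tilde\Theta(q\min\{K,\varepsilon^{-2}\})$ channel uses. Pulse-position modulation with energy detection attains this cost without any CSI. The converse covers all non-linear codes over the $q$ votes, at every block length, even with perfect CSI at the server. It follows from a Fisher-information bound: however many devices transmit, one channel use carries only polylogarithmically more information about their mean than one scalar sample. The exponent of the logarithm is proportional to the number of paths.
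\end{abstract}

\section{Introduction}
In federated edge learning (FEEL), $K$ edge devices (EDs) repeatedly deliver an aggregate of their gradients to an edge server (ES). Over-the-air computation lets the channel form this aggregate, at a cost that does not grow with $K$ \cite{NG,OBDA}. Coherent superposition, however, needs channel state information (CSI) at the EDs. \c{S}ahin, Everette, and Hoque \cite{SEH} removed this need for training by majority vote (MV). Their EDs vote with pulse-position modulation (PPM), and their ES compares two energies. The analysis in \cite{SEH} also shows a loss: as $K$ grows, the error probability of the detected vote tends to that of a \emph{single} ED. The $1/\sqrt K$ reduction of gradient noise given by the ideal MV \cite{Bern} disappears. Is this a weakness of energy detection, or can no scheme do better?

In the literature, energy-based computation goes back at least to \cite{GS}. Recent work unifies and compares energy mappings \cite{DCL}, analyzes training with them \cite{REED,Wen}, and replaces energy by occupancy \cite{ODC}. The optimality results and bounds in \cite{DCL,ODC} concern particular families of encoders. For arbitrary encoders, Lee, Barnes, and \"Ozg\"ur \cite{LBO}, using \cite{BO}, bound the Fisher information at the output of a multiple-access channel by $K$ times its sum capacity. This is nearly tight without fading, so it does not show any cost of missing CSI. Aligned image sets \cite{DJ} do capture channel uncertainty, but they give high-SNR results and use fresh randomness in every symbol. The channel of \cite{SEH} has no such randomness. It is static during a round, so a code of any length faces only a few unknown numbers per ED, and the ES could learn all of them from pilots. We know of no earlier converse that separates this channel from the coherent one for general codes.

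In this work, we remove the factor $K$ from the Fisher-information bound for static Rayleigh channels with a fixed number of paths and no feedback within a round (Theorem~\ref{th:fisher}). This gives the cost of MV at every margin up to $1/4$, up to polylogarithmic factors (Theorem~\ref{th:mv}). At the typical margin $K^{-1/2}$ of random votes, the lower bound rises from about $q$ channel uses for $q$ votes to about $qK$, which is the cost of hearing each ED separately. We also derive a limit on training with EDs that keep no private state between rounds (Corollary~\ref{co:train}).

Several earlier ideas enter the proof. Comparing statistically equivalent receivers is a device of \cite{LSW}. The split into polynomial and non-polynomial responses is inspired by the subspace-sketch bounds of \cite{LWW}. Lemma~\ref{le:quad} is related to bounds on quantum random access codes \cite{Nayak,HRS} and to the low complexity of systems of few quadratics \cite{Barv}, and it conditions on EDs one at a time as in correlation rounding \cite{RT}.

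{\em Notation:} $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Mutual information $I(\cdot\,;\cdot)$ is in nats unless stated otherwise. The standard Gaussian density is $\gamma_1$ on $\R$ and $\gamma$ on $\R^J$. The letters $c$ and $C$ denote absolute constants that may change between occurrences.

\section{System Model}
\subsection{Distributed Training by Majority Vote}
In one round, the $k$th ED holds votes $b_k\in\{\pm1\}^q$, the signs of its stochastic gradient. Let $\bar b_i=\frac1K\sum_kb_{k,i}$. The ES outputs $v\in\{\pm1\}^q$ and wants $v_i=\sign(\bar b_i)$.

\subsection{Signal Model}
The $k$th ED sends a waveform $\mathbf t_k\in\mathbb C^M$ with $\|\mathbf t_k\|^2\le MP$. The waveform is an arbitrary function of all $q$ votes and of private randomness. The ES receives
\begin{equation}
\mathbf r=\sum_{k=1}^K\sum_{\ell=1}^Lg_{k,\ell}\,\mathbf S^{d_{k,\ell}}\mathbf t_k+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(0,I_M),
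\label{eq:channel}
\end{equation}
where $\mathbf S$ is the cyclic shift. The gains $g_{k,\ell}\sim\mathcal{CN}(0,\rho_\ell)$ are independent, with $\rho_\ell>0$ and $\sum_\ell\rho_\ell=1$, and the EDs do not know them. The delays $d_{k,\ell}\in\{0,\dots,W-1\}$ are fixed, are distinct for each $k$, and include the synchronization errors. For the converse, the ES knows all gains and everyone knows the delays. The schemes in Section~\ref{sec:scheme} use neither.

Separating real and imaginary parts turns \eqref{eq:channel} into
\begin{equation}
y=\sum_{k=1}^KX_kh_k+z,\qquad X_k\in\R^{n\times J},\quad \|X_k\|_F^2\le nP,
\label{eq:real}
\end{equation}
with $n=2M$, $J=2L$, and standard Gaussian $h_k\in\R^J$ and $z\in\R^n$. The columns of $X_k$ are the delayed copies of the waveform. Our converse uses no structure of $X_k$. It therefore also covers fractional delays, Doppler shifts, non-linear amplifiers, and several antennas, with the appropriate $n$ and $J$. Randomness shared by the nodes is handled by conditioning on it.

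\subsection{Performance Metrics}
\subsubsection{Resolution}
A scheme \emph{resolves margin} $\varepsilon$ if $\Pb[v_i\ne\sign(\bar b_i)]\le1/3$ for all votes $b_1,\dots,b_K$ and all $i$ with $|\bar b_i|\ge\varepsilon$. Let $M^*(\varepsilon)$ be the least $M$ for which such a scheme exists. Without fading and with $P\ge1$, $M=q$ suffices for every $\varepsilon>0$.

\subsubsection{Fisher information}
Suppose that the data of the EDs are drawn independently from a law with parameter $\theta\in\R^q$. Let $s_k$ be the score of the $k$th ED's data, i.e., the gradient of its log-likelihood. With $h=(h_1,\dots,h_K)$, the trace of the Fisher information matrix at the ES is
\[
\mathcal I=\E\Big\|\E\Big[\sum_{k=1}^Ks_k\,\Big|\,h,y\Big]\Big\|^2 .
\]
When the entries of $s_k$ are of order one, ideal links give $\mathcal I$ of order $qK$. Thus $\mathcal I/q$ is the effective number of EDs.

\section{Majority Vote in a Static Fading Channel}
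\subsection{Transmitter and Receiver}
\label{sec:scheme}
Assume $P\ge1$. A slot has $W$ samples, and a pulse is sent in its first sample. Let $\mathbf g_k\in\mathbb C^W$ be the impulse response of the $k$th ED, so that $\E\|\mathbf g_k\|^2=1$, $\mathrm{Var}\|\mathbf g_k\|^2\le1$, and $\E|\langle\mathbf g_j,\mathbf g_k\rangle|^2\le1$ for $j\ne k$.

\subsubsection{Repeated PPM}
We repeat the scheme of \cite{SEH} $R$ times, so $M=2WRq$. Each coordinate gets $R$ pairs of slots. In every pair, an ED sends a pulse of energy $E_{\rm s}=2WP$ with a fresh random QPSK phase in the slot selected by its vote. The ES divides the energy difference of each pair by $KE_{\rm s}$, averages the $R$ results to get $\hat b_i$, and outputs $\sign(\hat b_i)$.

Given the channels, the $R$ results are independent with mean $\frac1K\sum_kb_{k,i}\|\mathbf g_k\|^2$. The conditional variance of one energy difference is at most
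$E_{\rm s}^2\sum_{j\ne k}|\langle\mathbf g_j,\mathbf g_k\rangle|^2+2E_{\rm s}\sum_k\|\mathbf g_k\|^2+2W$,
whose mean is at most $3K^2E_{\rm s}^2$. Hence
\begin{equation}
\E(\hat b_i-\bar b_i)^2\le\frac1K+\frac3R .
\label{eq:ppm}
\end{equation}

\subsubsection{Time-division PPM}
Take $M=12LWKq$. Give each vote of each ED its own pair of slots, and use pulses of energy $E_{\rm s}=12LWK$. The energy comparison fails only if $E_{\rm s}\|\mathbf g_k\|^2\le(\|\mathbf z'\|+\|\mathbf z''\|)^2$, where $\mathbf z'$ and $\mathbf z''$ are the noises in the two slots. Some $\rho_\ell$ is at least $1/L$, so $\Pb[\|\mathbf g_k\|^2\le u]\le Lu$. A vote is therefore misread with probability at most $4LW/E_{\rm s}=1/(3K)$, and the scheme resolves every margin.

\subsection{Why Is There No Better Scheme without CSI at the EDs?}
We make two assumptions on \eqref{eq:real}.

\begin{assumption}[Independent, blind EDs]
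\rm The pairs $(s_k,X_k)$, the vectors $h_k$, and $z$ are mutually independent.
\end{assumption}
\begin{assumption}[Bounded scores]
\rm The entries of each $s_k$ are independent, have zero mean, and lie in $[-1,1]$.
\end{assumption}

\begin{theorem}
\label{th:fisher}
\rm Let $\Omega=4nqKJ(1+P)$ and $\Lambda=\log_2\Omega$. Under Assumptions 1 and 2,
\[
\mathcal I\le n\Lambda^{cJ}.
\]
\end{theorem}

The proof studies the correlation $\psi_k(t)$ between the ES's estimate and $s_k$ when $h_k=t$. The ES needs $\psi_k$ to have a large mean, but $\psi_k(0)=0$. Superposition provides a linear $\psi_k$ cheaply, and a linear $\psi_k$ has zero mean. We show that everything else is expensive. If $\psi_k$ is far from a polynomial, a receiver with a few more antennas can learn about the $k$th ED individually. If $\psi_k$ has curvature, the ES is in effect evaluating quadratic forms with small cross terms, and this needs a large dimension.

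We use four standard facts. Here $s\in[-1,1]^q$ has independent zero-mean entries, and all matrices are symmetric and $D\times D$.
\begin{itemize}
\item[(F1)] \cite[Thm.~1.4]{Tropp} If $Z_j\preceq\lambda I$ are independent and zero-mean with $\|\sum_j\E Z_j^2\|\le\sigma^2$, then $\Pb[\lambda_{\max}(\sum_jZ_j)\ge t]\le D\exp(-t^2/(2\sigma^2+2\lambda t/3))$.
\item[(F2)] \cite[Thm.~1.3]{Tropp} For fixed $Z_i$, $\Pb[\|\sum_is_iZ_i\|\ge t]\le2D\exp(-t^2/(8\|\sum_iZ_i^2\|))$.
\item[(F3)] \cite[Thm.~4.1.1]{Tal} If $\mathcal A$ is closed and convex and $\Pb[s\in\mathcal A]\ge1/2$, then $\E\exp(\dist(s,\mathcal A)^2/16)\le2$.
\item[(F4)] (Donsker--Varadhan) If $s'$ is a copy of $s$ independent of an observation $\mathcal G$, then $\E f(s,\mathcal G)\le I(s;\mathcal G)+\E\ln\E[e^{f(s',\mathcal G)}|\mathcal G]$. Taking $f=\langle s,\E[s|\mathcal G]\rangle$ gives $\E\|\E[s|\mathcal G]\|^2\le2I(s;\mathcal G)$.
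\end{itemize}

The first lemma separates the two cases.

\begin{lemma}
\label{le:kernel}
\rm For each integer $Q\ge1$, there are a continuous function $\nu$ supported on $[-1,1]^J$ and functions $p_1,\dots,p_J\in C^2(\R^J)$ such that:
\begin{enumerate}
\item[(a)] $\int\nu f=f(0)$ for every polynomial $f$ of degree at most $Q$;
\item[(b)] $\int\gamma\psi=\int\nu\psi+\sum_l\int\gamma\,p_l\,\partial_l^2\psi$ for every bounded $\psi\in C^2(\R^J)$ with bounded first and second derivatives;
\item[(c)] $\kappa:=\int\nu^2/\gamma$ and the suprema of $|p_l|$, $\|\nabla p_l\|$, and $\|\nabla^2p_l\|_F$ are at most $(2Q)^{CJ}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be the polynomial of degree at most $Q$ with $\int_{-1}^1(1-t^2)^3\pi f=f(0)$ for all polynomials $f$ of degree at most $Q$. Set $\nu_1=(1-t^2)^3\pi$ on $[-1,1]$ and $\nu_1=0$ elsewhere, so that $\nu_1\in C^2(\R)$.

A polynomial $f$ of degree $d$ satisfies $\sup_Af^2\le(d+1)^2|A|^{-1}\int_Af^2$ on every interval $A$, by its Legendre expansion. With $A=[-\frac12,\frac12]$, this gives $\pi(0)^2\le CQ^2\int(1-t^2)^3\pi^2=CQ^2\pi(0)$. Hence $\int\nu_1^2\le\pi(0)\le CQ^2$. The same inequality on $[-1,1]$, followed by Markov's inequality $\sup|f'|\le d^2\sup|f|$, bounds $\nu_1$, $\nu_1'$, and $\nu_1''$ by $CQ^6$.

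Let $\chi(t)=\int_{-\infty}^t(t-u)(\gamma_1-\nu_1)(u)\,du$, so that $\chi''=\gamma_1-\nu_1$. Since $\gamma_1-\nu_1$ has zero integral and zero first moment, $\chi(t)/\gamma_1(t)=\int_0^\infty ue^{-|t|u-u^2/2}du$ for $|t|\ge1$. Thus $\chi/\gamma_1$ and its first two derivatives are bounded by $CQ^6$ on $\R$. Define
\[
\nu(t)=\prod_l\nu_1(t_l),\qquad p_l(t)=\frac{\chi(t_l)}{\gamma_1(t_l)}\prod_{l'<l}\frac{\nu_1(t_{l'})}{\gamma_1(t_{l'})}.
\]
Parts (a) and (c) follow. The sum $\sum_l\partial_l^2(\gamma p_l)$ telescopes to $\gamma-\nu$, and integration by parts gives (b).
\end{IEEEproof}

The second lemma is the core of the converse. Informally, if $K$ vectors are nearly orthogonal under $q$ symmetric forms, the $Kq$ diagonal values can follow random signs only when the dimension is about $Kq$. The vectors may be dependent, as the EDs' signals are once the ES has made its observation.

\begin{lemma}
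\label{le:quad}
\rm Let $\F_0\subset\dots\subset\F_K$ be $\sigma$-fields and let $K\le D$. Let $x_k\in\R^D$ be $\F_k$-measurable, and let $A_{k,i}$, $i\le q$, be symmetric $\F_0$-measurable matrices. Suppose that $D$, $q$, $\|A_{k,i}\|$, and $\sum_k\|x_k\|^2$ are at most a constant $\Gamma\ge4$, and that
\begin{equation}
\sum_i\sum_{k\le j}\E\big(x_j\T A_{k,i}x_k\big)^2\le1 .
\label{eq:cross}
\end{equation}
If $s_1,\dots,s_K$ satisfy Assumption 2, then
\[
\sum_{k,i}\E\big[s_{k,i}\,x_k\T A_{k,i}x_k\big]\le C\Big(D\ln^4\Gamma+\sum_kI(s_k;\F_{k-1})\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Whitening.} Let $\Sigma_k=\Gamma^{-4}I+\E[\sum_{j>k}x_jx_j\T|\F_k]$, so that $\|\Sigma_k\|\le2\Gamma$. For each $k\ge1$, suppressing the index $k$, define
\[
\tilde x=\Sigma_{k-1}^{-1/2}x_k,\qquad B_i=\Sigma_{k-1}^{1/2}A_{k,i}\Sigma_{k-1}^{1/2},\qquad G=\Sigma_{k-1}^{-1/2}\Sigma_k\Sigma_{k-1}^{-1/2}.
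\]
Write $B(u)=\sum_iu_iB_i$ for $u\in\R^q$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue at most $1/2$, and let $r$ be its rank.

Since $\Sigma_{k-1}=\E[\Sigma_k+x_kx_k\T|\F_{k-1}]$, we have $\E\tr G+\E\|\tilde x\|^2=D$. Also, $\lambda-1-\ln\lambda$ is non-negative, and it exceeds $1/6$ for $\lambda\le1/2$. Therefore
\[
\E\ln\det\Sigma_{k-1}-\E\ln\det\Sigma_k=\E[\tr G-D-\ln\det G]+\E\|\tilde x\|^2\ge\tfrac16\E r+\E\|\tilde x\|^2 .
\]
The left side telescopes, so
\begin{equation}
\sum_k\big(\E r+\E\|\tilde x\|^2\big)\le CD\ln\Gamma .
\label{eq:budget}
\end{equation}
Moreover, $\|G^{1/2}B_i\tilde x\|^2=x_k\T A_{k,i}\Sigma_kA_{k,i}x_k$. By \eqref{eq:cross} and the bounds involving $\Gamma$,
\begin{equation}
\sum_{k,i}\E\|G^{1/2}B_i\tilde x\|^2\le2,\qquad\sum_{k,i}\|B_i\tilde x\|^2\le2\Gamma^5 .
\label{eq:small}
\end{equation}

Let $V=\{u\in\R^q:\Pi B(u)\tilde x=0\}$. It has codimension at most $r$, and $\|B(u)\tilde x\|^2\le2\|G^{1/2}B(u)\tilde x\|^2$ for $u\in V$. An observer of $\F_{k-1}$ knows the $B_i$ but not $V$, so we give it hints. A \emph{hint} is a vector $\vartheta$ that, given all the original random variables, has the law $\mathcal N(0,\Pi_V+\Gamma^{-6}\Pi_{V^\perp})$. Here $\Pi_V$ projects onto $V$. Different hints are conditionally independent. The divergence of this law from $\mathcal N(0,I)$ is at most $3r\ln\Gamma$. By \eqref{eq:small},
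\begin{equation}
\sum_k\E\|B(\vartheta)\tilde x\|^2\le5 .
\label{eq:hint}
\end{equation}

\emph{Step 2: Rescaling.} We use the hints to shrink the forms in the directions of $V$. Put $T=\lceil\log_{3/2}(4\Gamma^6)\rceil$ and $\lambda_t=(3/2)^{T-t}/D$. Start from $U_0=I$. At step $t<T$, draw $T'$ fresh hints, let $\hat S_t$ be the average of $(U_t\T B(\vartheta)U_t)^2$ over them, and set
\[
U_{t+1}=U_t\Theta_t,\qquad\Theta_t=(I+\hat S_t/\lambda_t)^{-1/2}.
\]
Then $\|U_t\|\le1$. For $t\le T$, let $S_t$ be the expectation of $(U_t\T B(\vartheta)U_t)^2$ over one fresh hint, with everything else fixed. We claim that $S_t\preceq\lambda_tI$ for all $t\le T$ with probability at least $1-TDe^{-T'/26}$.

Initially, $S_0\preceq\sum_iB_i^2\preceq4\Gamma^5I\preceq\lambda_0I$. Suppose that $S_t\preceq\lambda_tI$. The matrix $Z=U_t\T B(\vartheta)U_t$ is a Gaussian series $\sum_a\zeta_aZ_a$ with $\sum_aZ_a^2=S_t$, so
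\[
\E Z^4=\sum_{a,a'}\big(Z_a^2Z_{a'}^2+Z_aZ_{a'}^2Z_a+Z_aZ_{a'}Z_aZ_{a'}\big)\preceq3\lambda_t^2I .
\]
For the last term we used $\sum_{a,a'}\langle Z_{a'}Z_au,Z_aZ_{a'}u\rangle\le\sum_{a,a'}\|Z_aZ_{a'}u\|^2\le\lambda_t^2\|u\|^2$. Apply (F1) to $T'$ copies of $S_t-Z^2\preceq\lambda_tI$. Except with probability $De^{-T'/26}$, we get $\hat S_t\succeq S_t-\frac12\lambda_tI$, and then
\[
I+\hat S_t/\lambda_t\succeq\tfrac12I+S_t/\lambda_t\succeq\tfrac32S_t/\lambda_t .
\]
Since $\Theta_t^2\preceq I$, it follows that $S_{t+1}\preceq\Theta_tS_t\Theta_t\preceq\frac23\lambda_tI=\lambda_{t+1}I$. This proves the claim. We choose $T'\le C\ln\Gamma$ so that $S_T\preceq I/D$ fails with probability at most $1/q$.

The rescaling does not lengthen $\tilde x$ much. With $\tilde x_t=U_t^{-1}\tilde x$, we have $\|\tilde x_{t+1}\|^2=\|\tilde x_t\|^2+\tilde x_t\T\hat S_t\tilde x_t/\lambda_t$. Here $\tilde x_t\T\hat S_t\tilde x_t$ is an average of terms $\|U_t\T B(\vartheta)\tilde x\|^2\le\|B(\vartheta)\tilde x\|^2$. As $\sum_{t<T}1/\lambda_t\le2D$, \eqref{eq:budget} and \eqref{eq:hint} give
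\begin{equation}
\sum_k\E\|\tilde x_T\|^2\le CD\ln\Gamma .
\label{eq:length}
\end{equation}
Let $\mathcal G$ be generated by $\F_{k-1}$ and the $TT'$ hints. Then $U_T$ is $\mathcal G$-measurable, and the divergence bound on a hint gives
\begin{equation}
I(s_k;\mathcal G)\le I(s_k;\F_{k-1})+C\,\E r\,\ln^3\Gamma .
\label{eq:hintinfo}
\end{equation}

\emph{Step 3: Concentration.} Let $\varrho=(8\ln(8D)/D)^{1/2}$, and consider the $\mathcal G$-measurable closed convex set
\[
\mathcal C=\{u\in\R^q:\|U_T\T B(u)U_T\|\le\varrho\}.
\]
Let $s'$ be a copy of $s_k$ independent of everything else. Let $\delta$ be the least number with $\Pb[\dist(s',\mathcal C)\le\delta\,|\,\mathcal G]\ge1/2$. Since $0\in\mathcal C$, we always have $\delta^2\le q$.

If $S_T\preceq I/D$, then $\sum_i(U_T\T B(\Pi_Ve_i)U_T)^2\preceq I/D$, where $e_i$ is the standard basis. By (F2), $\Pi_Vs'\in\mathcal C$ with probability at least $3/4$ over $s'$. By Markov's inequality, $\|\Pi_{V^\perp}s'\|^2\le4r$ with probability at least $3/4$. So $\delta^2\le4r$ in this case, and $\E\delta^2\le4\E r+1$.

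Applying (F3) to the $\delta$-neighborhood of $\mathcal C$, and then (F4), gives
\[
\E\dist(s_k,\mathcal C)^2\le2\E\delta^2+32\big(I(s_k;\mathcal G)+\ln2\big).
\]
By \eqref{eq:budget}, \eqref{eq:hintinfo}, and $K\le D$, the sum of these terms over $k$ is at most $C(D\ln^4\Gamma+\sum_kI(s_k;\F_{k-1}))$.

Finally, let $a_k=(x_k\T A_{k,i}x_k)_{i\le q}$, and let $u$ be the point of $\mathcal C$ nearest to $s_k$. Then
\[
\langle s_k,a_k\rangle=\langle s_k-u,a_k\rangle+\tilde x_T\T U_T\T B(u)U_T\tilde x_T\le\dist(s_k,\mathcal C)\|a_k\|+\varrho\|\tilde x_T\|^2 .
\]
Take expectations and sum over $k$. The first terms are bounded by the Cauchy--Schwarz inequality, since $\sum_k\E\|a_k\|^2\le1$ by \eqref{eq:cross}. By \eqref{eq:length}, the second terms contribute at most $C\sqrt D\ln^{3/2}\Gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fisher}]
\emph{Step 1: Normalization.} Stack $KJ$ independent copies of each $(s_k,X_k)$, with independent noises and the same $h$. This multiplies $n$ and $q$ by $KJ$, multiplies $\mathcal I$ by at least $KJ$, and at most triples $\Lambda$. We may therefore assume $n\ge KJ$. We may also assume $\mathcal I\ge3$. Put $D=KJ+n\le2n$.

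The estimator $\phi_0(h,y)=\E[\sum_ks_k|h,y]$ has entries in $[-K,K]$, and $\E\|\phi_0\|^2=\sum_k\E\langle\phi_0,s_k\rangle=\mathcal I$. Convolve it with $\mathcal N(0,\Omega^{-6}I_D)$. Given $X=(X_1,\dots,X_K)$, this perturbation of $(h,y)$ amounts to an independent shift of the standard Gaussian vector $\xi=(h,z)$. The shift has mean-square length at most $\Omega^{-6}(KJ+n+KnP)\le\Omega^{-5}$, so it changes the law of $\xi$ by at most $\Omega^{-5/2}/2$ in total variation. As $qK^2\le\Omega^2$, the correlation falls by at most $1$ and, by Jensen's inequality, the second moment rises by at most $1$. Dividing by $\sqrt{\mathcal I+1}$ gives a bounded function $\phi$ with bounded derivatives such that
\[
\E\|\phi\|^2\le1,\qquad\|\nabla^2\phi_i\|\le\Omega^C,\qquad\sum_k\E\langle\phi,s_k\rangle\ge\sqrt{\mathcal I}/2 .
\]

Write $\Psi(\xi)=\phi(h,\sum_kX_kh_k+z)$, which also depends on $X$, and let $\psi_k(t)=\E[\langle\Psi,s_k\rangle|h_k=t]$. Lemma~\ref{le:kernel} with $Q=\lceil\log_2(2K)\rceil\le\Lambda$ gives
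\begin{equation}
\frac{\sqrt{\mathcal I}}2\le\sum_k\int\nu\psi_k+\sum_{l=1}^J\sum_k\E\big[p_l(h_k)\langle\partial_{h_{k,l}}^2\Psi,s_k\rangle\big].
\label{eq:split}
\end{equation}
It suffices to bound the first sum, and the second sum for each $l$, by $\Lambda^{CJ}\sqrt n$.

\emph{Step 2: Virtual antennas.} Let $m=16J^2+J+\lceil32\ln K\rceil$, and let $\Xi$ have $m$ independent copies of $\xi$ as columns. Its blocks are $H_k\in\R^{J\times m}$ and $Z\in\R^{n\times m}$. An $m$-antenna receiver observes $H=(H_1,\dots,H_K)$ and $Y=\sum_kX_kH_k+Z$. For each unit vector $\alpha\in\R^m$, the beam $(H\alpha,Y\alpha)$ is an output of the original channel, with $\xi=\Xi\alpha$.

Let $\F_k$ be generated by $H,Y,X_1,\dots,X_k$. By Assumption~1, the chain rule, and the Gaussian entropy bound,
\begin{equation}
\sum_kI(s_k;\F_{k-1})\le\sum_kI(X_k;H,Y|X_1,\dots,X_{k-1})=I(X;Y|H)\le\frac{mn}2\ln(1+KP).
\label{eq:info}
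\end{equation}
If $f^{[d]}$ is the degree-$d$ Hermite component of a square-integrable function $f(\xi)$, Mehler's formula gives, for unit $\alpha$ and $\alpha'$,
\begin{equation}
\E\langle f(\Xi\alpha),f(\Xi\alpha')\rangle=\sum_{d\ge0}\langle\alpha,\alpha'\rangle^d\,\E\|f^{[d]}\|^2 .
\label{eq:mehler}
\end{equation}
We always apply it with $X$ fixed.

\emph{Step 3: The first sum.} For $1\le k\le K+1$, let $\Psi_k=\E[\Psi|(X_j,h_j)_{j\ge k},z]$. This is a fixed function of $(h_j)_{j\ge k}$ and $z+\sum_{j\ge k}X_jh_j$. The differences $\Delta_k=\Psi_k-\Psi_{k+1}$ are orthogonal, so $\sum_k\E\|\Delta_k\|^2\le1$.

Let $\mathcal E_k$ be the event that all $J$ singular values of $H_k$ are at least $2\sqrt J$. Since $\E\|H_kH_k\T/m-I\|_F^2=J(J+1)/m\le1/8$, its probability, which is the same for all $k$, is at least $1/2$. On $\mathcal E_k$, take $t\in[-1,1]^J$ and a uniform unit vector $\beta\in\ker H_k$, and define
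\[
u_t=H_k\T(H_kH_k\T)^{-1}t,\qquad\alpha_{t,\beta}=u_t+\sqrt{1-\|u_t\|^2}\,\beta .
\]
Then $\|u_t\|\le1/2$, $\|\alpha_{t,\beta}\|=1$, and $H_k\alpha_{t,\beta}=t$. This beam sets the fading of the $k$th ED to $t$ and leaves the law of the rest of $\xi$ unchanged. Define
\[
\hat s_k=\int\nu(t)\,\E_\beta\Psi_k(\Xi\alpha_{t,\beta})\,dt-\E_\beta\Psi_{k+1}(\Xi\beta)
\]
on $\mathcal E_k$, and $\hat s_k=0$ otherwise. It is $\F_{k-1}$-measurable, because the EDs $j<k$ can be subtracted from $Y$ and the beam $\beta$ nulls the $k$th ED. The second term is independent of $s_k$, so
\begin{equation}
\E\langle\hat s_k,s_k\rangle=\Pb[\mathcal E_k]\int\nu\psi_k .
\label{eq:mean}
\end{equation}

Next, fix $H_k$ in $\mathcal E_k$. Let $\mu$ be the signed measure on the unit sphere obtained by weighting the law of $\alpha_{t,\beta}$ with $\nu(t)dt-\delta_0(dt)$. Its total variation norm is at most $2\sqrt\kappa$, and
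\[
\hat s_k=\int\nu(t)\,\E_\beta\Delta_k(\Xi\alpha_{t,\beta})\,dt+\int\Psi_{k+1}(\Xi\alpha)\,\mu(d\alpha).
\]
By the Minkowski and Cauchy--Schwarz inequalities, the first term has second moment at most $\kappa\,\E\|\Delta_k\|^2$. The function $\Psi_{k+1}$ does not involve $h_k$, so \eqref{eq:mehler} bounds the second moment of the second term by
\[
\sup_{d\ge0}\Big|\iint\langle\alpha,\alpha'\rangle^d\mu(d\alpha)\mu(d\alpha')\Big| .
\]

For $d\le Q$, this integral vanishes by Lemma~\ref{le:kernel}(a). Indeed, odd powers of $\beta$ average to zero, so $\E_\beta\langle\alpha_{t,\beta},\alpha'\rangle^d$ is a polynomial of degree at most $d$ in $t$. For $d>Q$, we use $|\langle\alpha_{t,\beta},\alpha_{t',\beta'}\rangle|\le\min\{1,\frac14+|\langle\beta,\beta'\rangle|\}$ and the spherical cap bound $\Pb[|\langle\beta,\beta'\rangle|>\frac14]\le2e^{-(m-J)/32}\le2/K$. They bound the integral by $4\kappa(2^{-Q}+2/K)\le12\kappa/K$.

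Hence $\sum_k\E\|\hat s_k\|^2\le26\kappa$. By \eqref{eq:mean}, (F4), and \eqref{eq:info},
\[
\sum_k\int\nu\psi_k\le2\sqrt{26\kappa}\,\Big(\sum_k\E\|\E[s_k|\F_{k-1}]\|^2\Big)^{1/2}\le\Lambda^{CJ}\sqrt n .
\]

\emph{Step 4: The second sum.} Fix $l$ and write $\partial_k=\partial/\partial h_{k,l}$. Let $x_k=\partial_k(h,y)\in\R^D$, which is a coordinate vector followed by the $l$th column of $X_k$. Then $\partial_j\partial_k\Psi_i=x_j\T\nabla^2\phi_i\,x_k$. With $\alpha$ uniform on the unit sphere of $\R^m$, define the $\F_0$-measurable matrices
\[
A_{k,i}=\E_\alpha\big[p_l(H_k\alpha)\,\nabla^2\phi_i(H\alpha,Y\alpha)\big].
\]
They satisfy $x_j\T A_{k,i}x_k=\E_\alpha f_{jki}(\Xi\alpha)$, where $f_{jki}=p_l(h_k)\partial_j\partial_k\Psi_i$. In particular, the $l$th term of the second sum in \eqref{eq:split} equals $\sum_{k,i}\E[s_{k,i}\,x_k\T A_{k,i}x_k]$.

Averaging over the beams regains the two derivatives. Let $\|f\|_{(a)}^2=\sum_d(1+d)^a\E\|f^{[d]}\|^2$. For independent uniform $\alpha$ and $\alpha'$, the odd moments of $\langle\alpha,\alpha'\rangle$ vanish. For even $d$, since $m\ge5$,
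\[
\E\langle\alpha,\alpha'\rangle^d=\prod_{j=0}^{d/2-1}\frac{1+2j}{m+2j}\le\frac3{(d+1)(d+3)} .
\]
Thus \eqref{eq:mehler} gives $\E(\E_\alpha f(\Xi\alpha))^2\le3\|f\|_{(-2)}^2$.

Since $\|f\|_{(2)}^2=\E[f^2+3\|\nabla f\|^2+\|\nabla^2f\|_F^2]$, Lemma~\ref{le:kernel}(c) shows that multiplication by $p_l(h_k)$ has norm at most $(2Q)^{CJ}$ for $\|\cdot\|_{(2)}$. By duality, the same holds for $\|\cdot\|_{(-2)}$. Finally, with $X$ fixed,
\[
\sum_{j,k}\|\partial_j\partial_k\Psi_i\|_{(-2)}^2\le\sum_{d\ge2}\frac{d(d-1)}{(d-1)^2}\,\E(\Psi_i^{[d]})^2\le2\,\E\Psi_i^2 .
\]
Summing over $i$ and averaging over $X$, we obtain
\[
\sum_{i,j,k}\E\big(x_j\T A_{k,i}x_k\big)^2\le(2Q)^{CJ}.
\]
After division by $(2Q)^{CJ}$, the matrices $A_{k,i}$ satisfy the hypotheses of Lemma~\ref{le:quad} with $\Gamma=\Omega^C$. That lemma and \eqref{eq:info} bound the $l$th term by $\Lambda^{CJ}\sqrt n$. Together with Step 3 and \eqref{eq:split}, this proves the theorem.
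\end{IEEEproof}

\subsection{The Cost of Majority Vote}
\begin{theorem}
\label{th:mv}
\rm In the channel \eqref{eq:channel}, let $P\ge1$, $K\ge256$, and $0<\varepsilon\le1/4$. Then, for every $q\ge1$,
\[
\frac{q\min\{K,\varepsilon^{-2}\}}{\big(\log_2(qKLP)\big)^{cL}}\le M^*(\varepsilon)\le72\,LW\,q\min\{K,\varepsilon^{-2}\}.
\]
The lower bound holds with perfect CSI at the ES. The upper bound needs no CSI.
\end{theorem}
\begin{IEEEproof}
If $K\varepsilon^2\ge6$, use repeated PPM with $R=\lceil18/\varepsilon^2\rceil$. By \eqref{eq:ppm} and Chebyshev's inequality, it resolves margin $\varepsilon$. Otherwise, use time-division PPM. Both meet the upper bound.

Now consider any scheme that resolves margin $\varepsilon$. We may assume $M\le qK$. Put $a=2\max\{\varepsilon,4/\sqrt K\}\le1/2$. For $\theta\in[-a,a]^q$, draw all votes independently with $\E b_{k,i}=\theta_i$, and let $f_i(\theta)=\E_\theta v_i$.

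If $\theta_i=a$, Chebyshev's inequality gives $\bar b_i\ge a/2$ with probability at least $15/16$. Hence $f_i(\theta)\ge\frac{15}{16}\cdot\frac13-\frac1{16}=\frac14$, whatever the other entries of $\theta$ are. Likewise, $f_i(\theta)\le-1/4$ if $\theta_i=-a$. The average of $\partial f_i/\partial\theta_i$ over the cube is therefore at least $1/(4a)$.

The variables $s_{k,i}=b_{k,i}/(2+2\theta_ib_{k,i})$ satisfy Assumption~2, and the score of the votes is $2\sum_ks_k$. So, at some $\theta$,
\[
\frac q{4a}\le\sum_i\frac{\partial f_i}{\partial\theta_i}=2\,\E\Big\langle v,\sum_ks_k\Big\rangle\le2\sqrt{q\,n\Lambda^{cJ}},
\]
by Theorem~\ref{th:fisher}. Substitute $n=2M$, $J=2L$, $\Lambda\le3\log_2(qKLP)$, and $a^{-2}\ge\min\{K,\varepsilon^{-2}\}/64$, and enlarge $c$.
\end{IEEEproof}

Theorem~\ref{th:mv} shows that, for fixed $L$ and $W$, a scheme with $M/q\le K$ channel uses per vote resolves margins no finer than an ideal poll of about $M/q$ EDs does. Joint coding of the votes, pilots, and power polynomial in $qK$ change this only by polylogarithmic factors.

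\subsection{Training, Restrictions, and Comparisons}
The same limit holds over many rounds. Let $F(\mathbf w)=\frac12\|\mathbf w-\theta\|^2$ with unknown $\theta\in[-1,1]^q$. In each of $N$ rounds, every ED obtains a fresh stochastic gradient $\mathbf w-\theta+\sigma\zeta$, where $\mathbf w$ is the current model and $\zeta$ has independent standard logistic entries. This problem satisfies Assumptions 1--4 of \cite{SEH}. With ideal links, averaging gives $\E\|\nabla F(\hat{\mathbf w})\|_1\le Cq\sigma/\sqrt{NK}$.

\begin{corollary}
\label{co:train}
\rm Suppose that the channel \eqref{eq:real} is redrawn independently in every round and that the ES may broadcast anything between rounds. Suppose that each waveform depends only on the ED's current gradient, the broadcasts, and fresh private randomness. Then, for every algorithm with output $\hat{\mathbf w}$ at the ES, there is a $\theta$ with
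\[
\E\|\nabla F(\hat{\mathbf w})\|_1\ge\frac q{128}\min\Big\{1,\ \sigma\sqrt{\frac q{Nn\Lambda^{cJ}}}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
The score of one gradient has entries $-\tanh(\zeta_i/2)/\sigma$. Given the ES's past record, Theorem~\ref{th:fisher} applies to the next round. By the chain rule, the trace of the Fisher information of the whole record is at most $\mathcal I_N=Nn\Lambda^{cJ}/\sigma^2$.

Let $f_i(\theta)=\E_\theta\sign(\hat w_i)$, so that $\sum_i|\partial f_i/\partial\theta_i|\le\sqrt{q\mathcal I_N}$. Draw $\theta$ uniformly from $[-a,a]^q$, with $a=\min\{1,\frac12\sqrt{q/\mathcal I_N}\}$. Integration by parts gives
\[
\sum_i\E[\sign(\theta_i)f_i]=\sum_i\E\Big[(a-|\theta_i|)\frac{\partial f_i}{\partial\theta_i}\Big]\le\frac q2 .
\]
On average, at least $q/4$ signs are wrong, and only $q/8$ coordinates have $|\theta_i|<a/8$. Hence $\E\|\hat{\mathbf w}-\theta\|_1\ge qa/64$.
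\end{IEEEproof}

Thus, at a fixed bandwidth and a fixed number of paths, adding such EDs yields at most a polylogarithmic gain. The absence of a $1/\sqrt K$ factor in the bound of \cite{SEH} is a property of the channel.

The main restriction of Theorem~\ref{th:fisher} is that its exponent grows with $J$. The bound describes scaling, and it is not numerically tight at moderate sizes. If the ES must recover the exact tallies, a short argument removes this restriction and the Gaussian assumption on the fading.

\begin{proposition}
\rm Let $\mathbf r=\sum_k\mathbf H_k\mathbf t_k+\mathbf z$. The random matrices $\mathbf H_k$ are independent of each other, of the waveforms, and of the noise, and are known to the ES. Assume that $\mathbf H_k$ and $-\mathbf H_k$ have the same law and that $\E\|\mathbf H_k\mathbf t_k\|^2\le MP$. Suppose that, for independent uniform votes, the ES recovers the tallies $\sum_kb_{k,i}$ with error probability at most $p\le1/6$ on average over $i$. Then, with $H_2$ the binary entropy,
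\[
Kq\,\big(1-H_2(3p)\big)\le2M\log_2(1+2KP).
\]
\end{proposition}
\begin{IEEEproof}
Put $\mathbf u_j=\mathbf H_j\mathbf t_j$, $\mathbf r_k'=\sum_{j\le k}\mathbf u_j+\mathbf z'$, and $\mathbf r_k''=\sum_{j\ge k}\mathbf u_j+\mathbf z''$, with independent $\mathcal{CN}(0,I/2)$ noises. Each of $\mathbf r_k'$, $\mathbf r_k''$, and $\mathbf r_k'-\mathbf r_k''$ becomes a valid channel output once the missing EDs and noise are simulated and added. For the difference, we report the channels $-\mathbf H_j$ for $j>k$ to the decoder.

Decoding and subtracting the simulated votes gives estimates of $\sum_{j\le k}b_j$, $\sum_{j\ge k}b_j$, and $\sum_{j\ne k}b_j$. The first two sums minus the third equal $2b_k$. So $b_k$ is recovered from $(\mathbf H,\mathbf r_k',\mathbf r_k'')$ with average bit error at most $3p$. The two signals are independent given $(\mathbf H,\mathbf u_k)$, so Fano's inequality gives, in bits,
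\[
q\big(1-H_2(3p)\big)\le I(\mathbf u_k;\mathbf r_k'|\mathbf H)+I(\mathbf u_k;\mathbf r_k''|\mathbf H).
\]
Each term on the right is a difference of the entropies of consecutive partial sums. Summed over $k$, each telescopes to at most $M\log_2(1+2KP)$.
\end{IEEEproof}

\section{Concluding Remarks}
In a static Rayleigh channel with a fixed number of paths, a fixed delay window, and no feedback within a round, superposition without transmitter CSI saves at most polylogarithmic factors over polling the EDs. This holds for all codes and with perfect CSI at the ES. Hence, with repetition or time division, the PPM energy detector of \cite{SEH} uses a nearly optimal number of channel uses. We have not determined the exact logarithmic factor. Our converse for approximate voting also leaves out non-Gaussian fading and channels whose number of paths grows quickly with $K$.

\begin{thebibliography}{99}
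\bibitem{NG} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{OBDA} G.~Zhu, Y.~Du, D.~G\"und\"uz, and K.~Huang, ``One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~3, 2021.
\bibitem{SEH} A.~\c{S}ahin, B.~Everette, and S.~S.~M.~Hoque, ``Over-the-air computation with DFT-spread OFDM for federated edge learning,'' arXiv:2112.13439, 2021.
\bibitem{Bern} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in \emph{Proc. ICML}, 2018.
\bibitem{GS} M.~Goldenbaum and S.~Sta\'nczak, ``Robust analog function computation via wireless multiple-access channels,'' \emph{IEEE Trans. Commun.}, vol.~61, no.~9, 2013.
\bibitem{DCL} M.~Dahl, Z.~Chen, and E.~G.~Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
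\bibitem{REED} H.~Chen and Z.~Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.
\bibitem{Wen} H.~Wen, N.~Michelusi, O.~Simeone, Y.~Yang, and H.~Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{ODC} S.~M.~Azimi-Abarghouyi, ``Occupancy-domain over-the-air computation,'' arXiv:2609.11289, 2026.
\bibitem{LBO} C.-Z.~Lee, L.~P.~Barnes, and A.~\"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
\bibitem{BO} L.~P.~Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{DJ} A.~G.~Davoodi and S.~A.~Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
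\bibitem{LSW} A.~Lapidoth, S.~Shamai, and M.~Wigger, ``On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information,'' in \emph{Proc. Allerton Conf.}, 2005.
\bibitem{LWW} Y.~Li, R.~Wang, and D.~P.~Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' in \emph{Proc. SODA}, 2020.
\bibitem{Nayak} A.~Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in \emph{Proc. FOCS}, 1999.
\bibitem{HRS} S.~B.~Hopkins, P.~Raghavendra, and A.~Shetty, ``Matrix discrepancy from quantum communication,'' arXiv:2110.10099, 2021.
\bibitem{Barv} A.~Barvinok, ``On the Betti numbers of semialgebraic sets defined by few quadratic inequalities,'' \emph{Math. Z.}, vol.~225, 1997.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Tropp} J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
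\bibitem{Tal} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.
\end{thebibliography}
\end{document}
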